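\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\opt}{\text{OPT}}

\begin{document}

\title{The Price of Truth and Envy-Freeness with Private Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much social welfare can be obtained in capacitated allocation games by a mechanism that is truthful, envy free, individually rational, and never pays the agents. Cohen, Feldman, Fiat, Kaplan and Olonetsky showed in 2010 that the optimum is out of reach, and asked how well it can be approximated.

We show that when capacities are private and values are unbounded, no constant approximation is possible. With $n$ agents, $m$ items, and $N=\min\{n,m\}$, every such mechanism loses a factor of $\Omega(\log N/(\log\log N)^3)$. The bound holds even when the items are identical, and even for lotteries over such mechanisms. It assumes nothing about computation, anonymity or continuity.

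For identical items the bound is nearly tight: a deterministic mechanism loses only a factor of $O(\log N/\log\log N)$, for all monotone subadditive valuations. For identical items and public capacities, a factor of $2$ suffices.
\end{abstract}

\section{Introduction}

We consider the sale of $m$ items to $n$ agents with quasi-linear utilities. In a \emph{capacitated allocation game}, the value of an agent is additive over items, but she can use only a limited number of them, her \emph{capacity}. A mechanism is truthful if no agent gains by misreporting, and envy free if no agent prefers the bundle and payment of another to her own. We call a mechanism \emph{admissible} if it has both properties, is individually rational, and makes no positive transfers.

Neither truthfulness nor envy-freeness costs any welfare by itself. VCG with Clarke pivot payments is truthful and optimal, and a Walrasian equilibrium is envy free and optimal. Leonard~\cite{Leonard} showed that VCG is also envy free when all capacities are one, and P\'apai~\cite{Papai} showed this for superadditive valuations. Cohen, Feldman, Fiat, Kaplan and Olonetsky~\cite{CFFKO} extended Leonard's theorem to equal capacities, and proved that with unequal capacities an admissible mechanism cannot, in general, maximize welfare. Feldman and Lai~\cite{FL} showed that the conflict remains when positive transfers are allowed.

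These impossibility results concern exact optimality, and are consistent with a loss of one percent. The second open problem of~\cite{CFFKO} asks how well an admissible mechanism can approximate the welfare. That paper considers both public and private capacities. We show that for private capacities the loss grows without bound.

Write $N=\min\{n,m\}$. Our results are as follows.
\begin{enumerate}
\item With private capacities and unbounded values, every admissible mechanism, and every lottery over admissible mechanisms, has approximation ratio $\Omega(\log N/(\log\log N)^3)$. This is our main result. It holds for identical items, and hence for every domain that contains these valuations: general capacitated, gross substitutes, submodular and subadditive valuations, and multi-unit auctions with decreasing marginal values. (See Sections~\ref{sec:persist} and~\ref{sec:lower}.)
\item For identical items and monotone subadditive valuations, a deterministic admissible mechanism has ratio $O(\log N/\log\log N)$. So for identical items and private capacities the best ratio is $(\log N)^{1-o(1)}$, with or without lotteries. (See Section~\ref{sec:upper}.)
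\item For identical items and public capacities, a deterministic admissible mechanism has ratio at most $2$. The loss for identical items therefore comes from the privacy of the capacities. (See Section~\ref{sec:public}.)
\end{enumerate}

The obstacle to a lower bound is that an approximately optimal mechanism need not be VCG, so the payment formula used in~\cite{CFFKO,FL} is unavailable. We replace it by a structural property of all admissible mechanisms. Once a group of agents receives bundles at a substantial discount, the mechanism must keep serving the \emph{whole} group at almost all higher reports of its members. This remains so when a few members ask for many more items, at far higher values. A good approximation forces a new commitment of this kind at each of many bundle sizes, and the commitments eventually exceed the supply.

The closest earlier result in spirit is due to Goldberg and Hartline~\cite{GH}, who showed that truthful envy free auctions for a digital good cannot be constant competitive for \emph{revenue}. For makespan on related machines, Fleischer and Wang~\cite{FW} proved a constant lower bound for anonymous truthful envy free mechanisms. In both problems a type is a single number. We borrow the device of changing reports one at a time, while a fairness axiom passes a guarantee from each agent to the next; see, for example, Ashlagi and Serizawa~\cite{AS}. The use of nested groups of agents resembles the knapsack lower bound for deferred-acceptance auctions of D\"utting, Gkatzelis and Roughgarden~\cite{DGR}. Those auctions are weakly group strategyproof, whereas admissible mechanisms need not be (Example~\ref{ex:fee}).

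\section{Preliminaries}\label{sec:def}

From now on the $m$ items are identical. The type of agent $i$ is a pair $(b_i,c_i)$, consisting of a \emph{weight} $b_i\ge0$ and a capacity $c_i\in\{1,\dots,m\}$. Her value for $s$ items is $v_i(s)=b_i\min\{s,c_i\}$. These are the capacitated valuations of~\cite{CFFKO} in which an agent gives all items the same value. Only Section~\ref{sec:upper} uses more general valuations.

A mechanism maps each profile $v$ of types to quantities $s_i(v)\in\{0,\dots,m\}$, with $\sum_i s_i(v)\le m$, and payments $p_i(v)$. We write $\sigma_i=\min\{s_i,c_i\}$ for the number of items that agent $i$ can use, and $u_i=v_i(s_i)-p_i$ for her utility. The mechanism is \emph{admissible} if the following hold for all profiles $v$, agents $i,j$ and types $v_i'$.
\begin{itemize}
\item \emph{Incentive compatibility} (IC): $u_i(v)\ge v_i(s_i(v_i',v^{-i}))-p_i(v_i',v^{-i})$.
\item \emph{Envy-freeness} (EF): $u_i(v)\ge v_i(s_j(v))-p_j(v)$.
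\item \emph{Individual rationality} (IR): $u_i(v)\ge0$.
\item \emph{No positive transfers} (NPT): $p_i(v)\ge0$.
\end{itemize}
Except in Section~\ref{sec:public}, capacities are private, so $v_i'$ may differ from $v_i$ in both coordinates. If we fix the reports of some of the agents, we obtain an admissible mechanism for the others.

A \emph{lottery} is a probability distribution over admissible mechanisms that does not depend on the reports. Thus it is universally truthful and envy free in every realization. It has \emph{ratio} $\rho\ge1$ if at every profile the expectation of $\sum_i v_i(s_i)$ is at least $\opt/\rho$, where $\opt$ is the maximum welfare. A deterministic mechanism is a special case.

\section{Cheap bundles persist}\label{sec:persist}

In this section we fix a deterministic admissible mechanism for agents $1,\dots,t$. We restrict all weights to $\NN=\{1,2,\dots\}$, and need admissibility only for these types. For $s\ge1$ let
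\[
\pi_s(v)=\min\{p_i(v): s_i(v)\ge s\}
\]
be the lowest price paid for $s$ or more items, or $\infty$ if nobody receives that many.

A profile is \emph{sorted} if $b_1\ge\dots\ge b_t$ and $c_1\ge\dots\ge c_t$. A subset of $\NN^t$ is \emph{thin} if it is a finite union of sets, in each of which some coordinate is a function of the other coordinates. For example, $\{b:b_1=b_2\}$ and $\{b:b_1\le B\}$ are thin. A finite union of thin sets is thin, and if $T$ is thin then so is $T\times\NN$.

\begin{theorem}\label{thm:persist}
Let $s\ge1$ be an integer, and suppose that $u_t>(s-1)b_t$ at some sorted profile. Then for all capacities $c_1\ge\dots\ge c_t\ge s$ there are a number $B$ and a thin set $T$ with the following property. At every sorted profile with these capacities and with weight vector outside $T$, we have $\pi_s\le B$, and every agent receives at least $s$ items.
\end{theorem}

The capacities in the conclusion need not be those in the hypothesis. The difficulty is that an agent who buys a large bundle may raise the price of small bundles for everyone else.

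\begin{example}\label{ex:fee}
There are two agents and four items. Each agent gets her favorite among nothing for free, one item for $1$, and two items for $3$, with two exceptions. If the other agent reports weight at least $10$ and capacity $1$, then two items cost $4$. If the other agent reports weight at least $10$ and a larger capacity, then one item costs $2$.

An agent raises only the price of a bundle that she does not buy, so the mechanism is admissible. Agents of types $(10,1)$ and $(10,2)$ pay $2$ and $4$. If both report weight $9$, they receive the same bundles and pay $1$ and $3$.
\end{example}

We show that such price increases are bounded outside a thin set. We first treat agents whose capacity is exactly $s$, and then let the capacities grow.

\begin{observation}\label{obs}
Let $s\ge1$ be an integer and let $B\ge0$.
\begin{enumerate}
\item[(a)] If $b_i>B$ and $u_i\ge sb_i-B$, then $\sigma_i\ge s$. If moreover $\sigma_i=s$, then $p_i\le B$.
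\item[(b)] If $\pi_s\le B$, then every agent with $b_i>B$ and $c_i\ge s$ receives at least $s$ items. If $c_i=s$, she pays at most $B$.
\item[(c)] Suppose that an agent receives at least $s$ items and pays at most $B$. This remains true if her type is replaced by $(b,s)$, for any $b>B$.
\item[(d)] Suppose that $\pi_s\le B$, and that some agents have capacity $s$ and weights above $B$. If their weights are replaced by any other weights above $B$, then still $\pi_s\le B$.
\end{enumerate}
\end{observation}
\begin{proof}
In (a), NPT gives $b_i\sigma_i\ge u_i>(s-1)b_i$, and $p_i=b_i\sigma_i-u_i$. The hypothesis of (a) follows from EF in (b), and from IC in (c). For (d), change the weights one at a time, using (b) and then (c).
\end{proof}

\begin{lemma}\label{lem:base}
Under the hypothesis of Theorem~\ref{thm:persist} there is an integer $B_0$ such that $\pi_s\le B_0$ whenever all agents have capacity $s$ and weights above $B_0$.
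\end{lemma}
\begin{proof}
Let $(b_i,c_i)_{i\le t}$ be the profile of the hypothesis. Put $Y_0=b_1$ and $Y_i=mY_{i-1}+1$ for $i\ge1$. We change the types in two stages.

\smallskip\noindent\textbf{Stage I.} Process the agents in the order $t,t-1,\dots,1$. We maintain that $u_i>(s-1)b_i$ when the turn of agent $i$ comes. At that moment, let $k_i$ be the number of items she can use and let $q_i$ be her payment. Then
\[
s\le k_i\le c_i,\qquad q_i<(k_i-s+1)b_i\le mY_0 .
\]
Replace her type by $(Y_i,k_i)$. By Observation~\ref{obs}(c), she receives at least $k_i$ items and pays at most $q_i$. If $i>1$, then $b_{i-1}\ge b_i$ and $c_{i-1}\ge k_i$, so EF at the new profile gives
\[
u_{i-1}\ge b_{i-1}k_i-q_i>b_{i-1}k_i-(k_i-s+1)b_{i-1}=(s-1)b_{i-1},
\]
as required. At the end of this stage, the outcome of agent $1$ shows that $\pi_s\le mY_0$.

\smallskip\noindent\textbf{Stage II.} Process the agents in the order $1,\dots,t$. We maintain that $\pi_s\le mY_{i-1}$ when the turn of agent $i$ comes. Since $Y_i>mY_{i-1}$, she receives at least $s$ items, by Observation~\ref{obs}(b). By IR she pays at most $mY_i$. Replace her type by $(Y_{t+1},s)$. By Observation~\ref{obs}(c), now $\pi_s\le mY_i$.

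\smallskip
In the end all agents have type $(Y_{t+1},s)$, and $\pi_s\le mY_t<Y_{t+1}$. Take $B_0=mY_t$ and apply Observation~\ref{obs}(d).
\end{proof}

We prove Theorem~\ref{thm:persist} by downward induction on $s$, simultaneously for all admissible mechanisms and all numbers of agents. For $s>m$ its hypothesis cannot hold. So assume the theorem for $s+1$, assume its hypothesis for $s$, and fix $c_1\ge\dots\ge c_t\ge s$.

\begin{lemma}\label{lem:step}
For $j=0,\dots,t$ there are an integer $B_j$ and a thin set $T_j\subseteq\NN^j$ such that $\pi_s\le B_j$ whenever
\begin{itemize}
\item agents $1,\dots,j$ have capacities $c_1,\dots,c_j$ and a nonincreasing weight vector outside $T_j$, and
\item the other agents have capacity $s$ and arbitrary weights above $B_j$.
\end{itemize}
\end{lemma}
\begin{proof}
The case $j=0$ is Lemma~\ref{lem:base}, with $T_0=\emptyset$. Let $j\ge1$, assume the claim for $j-1$, and write $B=B_{j-1}$.

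Let $M^X$ be the mechanism for agents $1,\dots,j$ obtained by giving all other agents the type $(X,s)$. There are countably many profiles, and by IR and NPT the outcomes at each profile lie in a compact set independent of $X$. By a diagonal argument there is a sequence of values $X\to\infty$ along which $M^X$ converges at every profile. Call the limit $M^\infty$. At each profile the quantities are eventually constant, and the four conditions of admissibility are weak inequalities. Hence $M^\infty$ is admissible.

Consider nonincreasing vectors $(b_1,\dots,b_j)$. Discard those with $(b_1,\dots,b_{j-1})\in T_{j-1}$ or $b_j\le B$; they form a thin set. Take a remaining vector and $X>B$. If agent $j$ reported $(b_j,s)$ in $M^X$, she would receive at least $s$ items for at most $B$, by the claim for $j-1$ and Observation~\ref{obs}(b). So by IC, her utility with type $(b_j,c_j)$ satisfies
\begin{equation}\label{eq:option}
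u_j\ge sb_j-B .
\end{equation}
This inequality passes to $M^\infty$, where it implies $\sigma_j\ge s$. We distinguish three cases, according to the outcome of $M^\infty$.
\begin{itemize}
\item \emph{$\sigma_j=s$.} Then $p_j\le B$ by Observation~\ref{obs}(a).

\item \emph{$\sigma_j>s$ and $u_j\le sb_j$.} Fix $b_1,\dots,b_{j-1}$, and suppose that two values $b<b'$ of $b_j$ fall in this case. Agent $j$ with weight $b'$ may report $b$, so IC and~\eqref{eq:option} give
\[
sb'\ge u_j(b')\ge u_j(b)+(s+1)(b'-b)\ge sb'+(b'-b)-B .
\]
Thus $b'-b\le B$, and at most $B+1$ values of $b_j$ fall in this case. These vectors form a thin set, which we discard.

\item \emph{$u_j>sb_j$.} If this happens for even one vector, then $c_j\ge s+1$, and $M^\infty$ satisfies the hypothesis of Theorem~\ref{thm:persist} for $s+1$. By induction there is an integer $B'$ such that $\pi_{s+1}\le B'$ in $M^\infty$ outside a thin set, which we discard. If the case never occurs, put $B'=0$.
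\end{itemize}
Let $T_j$ be the set of discarded vectors, and let $B_j=\max\{B,B'\}+1$. At any other nonincreasing vector, $M^\infty$ gives some agent at least $s$ items for at most $B_j-1$. Hence there is an $X>B_j$, possibly depending on the vector, for which $\pi_s\le B_j$ in $M^X$, and so in the original mechanism. By Observation~\ref{obs}(d) we may replace the weights $X$ of agents $j+1,\dots,t$ by any weights above $B_j$.
\end{proof}

To finish the proof of Theorem~\ref{thm:persist}, take $B=B_t$ and $T=T_t\cup\{b:b_t\le B_t\}$, and apply Observation~\ref{obs}(b). \qed

\section{Private capacities: admissibility implies a nearly logarithmic loss}\label{sec:lower}

\begin{theorem}\label{thm:main}
Consider $n$ agents with private weights and private capacities, and $m$ identical items. Suppose that a lottery over admissible mechanisms has ratio $\rho$. Let $h=\lfloor\log_2N\rfloor$ and $D=\lceil\log_2(24\rho)\rceil$. Then
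\begin{equation}\label{eq:main}
\left\lfloor\frac{h}{D+1}\right\rfloor<50\rho D^2 .
\end{equation}
Consequently $\rho=\Omega(\log N/(\log\log N)^3)$.
\end{theorem}

The rest of this section is devoted to the proof. We draw one mechanism from the lottery and use it throughout. We build a random \emph{final profile} in $L=\lfloor h/(D+1)\rfloor$ rounds. Each round produces a group of agents who must receive many items at that profile.

Let $\mu$ be the largest power of two that is at most $m$. Agents with index above $2^h$ have weight zero. At the start of a round, agents $1,\dots,t$ are \emph{active}, where $t$ is a power of two, and the other agents have been given their final types. We also keep two integers: an upper bound $W$ on the final weights given so far, and a number $Q$ that never decreases. Initially $t=2^h$ and $W=Q=1$.

The construction obeys two rules.
\begin{itemize}
\item Every weight is drawn uniformly from an interval of at least $Q$ positive integers, independently of the mechanism and of all other draws. The intervals, the capacities and the groups are chosen using only expectations, so they are not random.
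\item The final types of agents $1,\dots,2^h$ always form a sorted profile.
\end{itemize}
A round divides $t$ by at most $2^{D+1}$, so $t\ge2^{D+1}$ at the start of each of the $L$ rounds.

\medskip\noindent\textbf{The test profile.}
Choose an integer $a\ge\max\{tQ,16\rho W\}$. Put $j_e=t/2^e$ for $e=1,\dots,D$. Give each active agent $i$ the capacity $c=\mu/t$ and the weight
\[
b_i=a\bigl(D+|\{e: i\le j_e\}|\bigr)+(t-i)Q+r_i ,
\]
where $r_i$ is uniform on $\{0,\dots,Q-1\}$. The other agents report their final types. The weights $b_i$ are strictly decreasing in $i$, and
\begin{equation}\label{eq:weights}
W<Da\le b_i\le3Da,\qquad b_{j_e}-b_{j_e+1}\ge a\quad(e=1,\dots,D).
\end{equation}
Expectations below are over the mechanism and all random weights.

\begin{lemma}\label{lem:test}
There is $j\in\{j_1,\dots,j_D\}$ such that, at the test profile, $j\,\E[\sigma_{j+1}]\ge\mu/(4\rho D)$.
\end{lemma}
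\begin{proof}
Giving $c$ items to every active agent shows that $\opt\ge Da\mu$. The welfare of the mechanism is at most $mW+3Da\sum_{i\le t}\sigma_i$. Since $m<2\mu$ and $a\ge16\rho W$,
\[
\E\sum_{i\le t}\sigma_i\ge\frac{\mu}{3\rho}-\frac{mW}{3Da}\ge\frac{\mu}{3\rho}-\frac{\mu}{24\rho}.
\]
Active agents have equal capacities. Adding the two EF inequalities for a pair $i,i'$ of them gives $(b_i-b_{i'})(\sigma_i-\sigma_{i'})\ge0$, so $\sigma_1\ge\dots\ge\sigma_t$. The agents $j_e+1,\dots,2j_e$ therefore use at most $j_e\sigma_{j_e+1}$ items. The first $j_D$ agents use at most $j_Dc=\mu/2^D\le\mu/(24\rho)$ items. Hence
\[
\sum_{e=1}^D j_e\,\E[\sigma_{j_e+1}]\ge\frac{\mu}{3\rho}-\frac{2\mu}{24\rho}=\frac{\mu}{4\rho},
\]
and we take the largest term.
\end{proof}

\noindent\textbf{The commitment.}
Fix this $j$, and make the test types of agents $j+1,\dots,t$ final. With $\sigma_{j+1}$ taken at the test profile, define the random integer
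\[
S=\left\lceil\frac{\sigma_{j+1}}{3D}\right\rceil .
\]
Then $S\le c$, and Lemma~\ref{lem:test} gives
\begin{equation}\label{eq:S}
\frac j2\,\E[S]\ge\frac{\mu}{24\rho D^2}.
\end{equation}

\begin{lemma}\label{lem:commit}
For every $\eta>0$ there is $Q'$ with the following property. Give agents $1,\dots,j$ any capacities $c_1\ge\dots\ge c_j\ge c$. Give them fresh independent weights, each uniform on an interval of at least $Q'$ positive integers, so that their profile is always sorted. Then, when the other agents report their final types, each of the agents $1,\dots,j$ receives at least $S$ items with probability at least $1-\eta$.
\end{lemma}
\begin{proof}
Condition on the mechanism and on all weights drawn so far, including the test weights. This determines $S$, and we may assume $S\ge1$. At the test profile, EF for agent $j$, IR for agent $j+1$, and~\eqref{eq:weights} give
\[
u_j\ge b_j\sigma_{j+1}-p_{j+1}\ge(b_j-b_{j+1})\sigma_{j+1}\ge\frac{b_j\sigma_{j+1}}{3D}>(S-1)b_j .
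\]
So Theorem~\ref{thm:persist} applies, with $s=S$, to the mechanism for agents $1,\dots,j$ obtained by fixing the final types of the others.

There are finitely many capacity vectors. Their thin sets together form a union of some finite number $K$ of sets, in each of which one coordinate is a function of the others. The fresh weights fall in such a set with probability at most $1/Q'$. So the conditional probability of failure is at most $K/Q'$, for every allowed choice of capacities and intervals.

Let $\delta_{Q'}$ be the supremum of this conditional probability over the countably many allowed choices. It is a random variable in $[0,1]$ that tends to zero pointwise as $Q'\to\infty$. By dominated convergence, $\E[\delta_{Q'}]\le\eta$ for large $Q'$.
\end{proof}

Apply the lemma with $\eta=1/(600\rho D^2)$, and replace $Q$ by $\max\{Q,Q'\}$. The \emph{group} of this round consists of agents $j/2+1,\dots,j$. Their final capacity is $c$. Their final weights are fresh draws from disjoint intervals of $Q$ integers, decreasing with the index and lying above all final weights given earlier. Update $W$, and begin the next round with $t=j/2$. After the last round, give the remaining active agents capacity $\mu$, and draw their weights in the same way.

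\medskip\noindent\textbf{Counting the items.}
Weights and capacities only grow from round to round, so both rules hold. In particular, for each round the final types of its agents $1,\dots,j$ satisfy the conditions of Lemma~\ref{lem:commit}. Using~\eqref{eq:S} and $jc\le\mu$, the expected number of items that the group of this round receives at the final profile is at least
\[
\frac j2\bigl(\E[S]-c\eta\bigr)\ge\frac{\mu}{24\rho D^2}-\frac{\mu}{600\rho D^2}=\frac{\mu}{25\rho D^2}.
\]
The $L$ groups are disjoint, and there are only $m<2\mu$ items. Hence $L<50\rho D^2$, which is~\eqref{eq:main}.

Finally, either $\rho>h$, or $D=O(\log h)$ and~\eqref{eq:main} gives $h=O(\rho\log^3h)$. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Identical items, subadditive valuations}\label{sec:upper}

In this section $v_i$ is any private nondecreasing function with $v_i(0)=0$ and $v_i(x+y)\le v_i(x)+v_i(y)$. This includes all types $(b_i,c_i)$.

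We use Leonard's theorem~\cite{Leonard} (see also~\cite{CFFKO}): when each agent may receive at most one object, a maximum value assignment with Clarke pivot payments is admissible. Our objects are lots of items, fixed before the reports are seen. Bundling identical items is a standard technique, and a logarithmic ratio is known for deferred-acceptance multi-unit auctions~\cite{GMR}. Here we gain a further factor of $\log\log N$ because each agent can use lots of several sizes.

\begin{theorem}\label{thm:upper}
For identical items and monotone subadditive valuations there is a deterministic admissible mechanism with ratio $O(\log N/\log\log N)$.
\end{theorem}
\begin{proof}
Selling all items as one lot has ratio at most $N$, so we may assume that $N$ is large. Form $N$ blocks of $\beta=\lfloor m/N\rfloor$ items, and note that $m<2\beta N$. Put $H=\lceil\log_2N\rceil$, $G=\lfloor\frac12\log_2H\rfloor$ and $R=2^G$. Create the following lots; each kind uses at most $N/3$ blocks.
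\begin{itemize}
\item $\lfloor N/3\rfloor$ lots of one block.
\item $R$ lots of $\lfloor N/(3R)\rfloor$ blocks.
\item For each $d=0,\dots,H-1$, $\lfloor N/(3H2^d)\rfloor$ lots of $2^d$ blocks.
\end{itemize}
Sell them by Leonard's mechanism. It suffices to exhibit an assignment of value $\Omega(G/H)\cdot\opt$.

Consider the at most $N$ agents who receive $o_i\ge1$ items in an optimal allocation, and put $V_i=v_i(o_i)$. Let $k_i\ge1$ be the least power of two with $\beta k_i\ge o_i$. Then $k_i\le1+2o_i/\beta$, so $\sum_ik_i\le5N$. By subadditivity and monotonicity, a lot of $\ell$ items is worth at least $V_i/\lceil o_i/\ell\rceil$ to agent $i$. One of the following classes contributes at least $\opt/3$.

\medskip\noindent\textbf{$\bullet$ $k_i\le R$.} A lot of the first kind is worth at least $V_i/R$. Giving these lots to the agents of the class with the largest $V_i$ yields $\Omega(\opt/R)$.

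\medskip\noindent\textbf{$\bullet$ $k_i>N/R$.} There are fewer than $5R$ such agents, and a lot of the second kind is worth $\Omega(V_i/R)$. Serving the best $R$ of them yields $\Omega(\opt/R)$.

\medskip\noindent\textbf{$\bullet$ $R<k_i\le N/R$.} Consider the integers $g$ with
\[
\max\{1,\,3Hk_i/N\}\le2^g\le\min\{k_i,\,3H\}.
\]
The ratio of the two ends is $\min\{k_i,3H,N/(3H),N/k_i\}\ge R$, so there are at least $G$ such integers. For each of them, assign agent $i$ a fraction $2^g/(30H)$ of a lot of the third kind with $k_i/2^g$ blocks. Her fractions sum to at most $6H/(30H)<1$, and her value is at least $GV_i/(30H)$.

Only sizes $2^d\le N/(3H)$ are used. The total demand for such a size is at most
\[
\sum_i\frac{k_i}{30H2^d}\le\frac{N}{6H2^d}\le\left\lfloor\frac{N}{3H2^d}\right\rfloor .
\]
So the fractional assignment is feasible. By the integrality of bipartite matching, some assignment has value at least $G\cdot\opt/(90H)$.

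\medskip
Since $1/R\ge1/\sqrt H\ge G/H$, each case gives the required value.
\end{proof}

\section{Identical items, public capacities}\label{sec:public}

When only the weights are private, the lower bound disappears. The mechanism below adapts the greedy knapsack auction (see Aggarwal and Hartline~\cite{AH}).

\begin{lemma}
For identical items and public capacities there is a deterministic admissible mechanism with ratio at most $2$.
\end{lemma}
\begin{proof}
Let $d_i=\min\{c_i,\lceil m/2\rceil\}$. Order the agents by decreasing weight, breaking ties by index. The winners form the longest prefix with $\sum d_i\le m$. Let $q$ be the weight of the first loser, or $0$ if there is none. Winner $i$ receives $d_i$ items and pays $qd_i$. Losers receive and pay nothing.

Agent $i$ wins exactly when the agents ahead of her have $\sum d_j\le m-d_i$. This condition is monotone in $b_i$, and for a winner the critical weight is $q$. This gives IC, IR and NPT. A loser has $b_i\le q$ and envies nobody. A winner $i$ gets utility at most $(b_i-q)\min\{c_i,d_j\}\le(b_i-q)d_i$ from the outcome of a winner $j$. This gives EF.

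Take an optimal allocation in which nobody exceeds her capacity, and halve all quantities. The result is a fractional allocation of at most $m/2$ items that gives at most $d_i$ to agent $i$. The mechanism fills the bounds $d_i$ in order of weight, and either fills them all or allocates at least $\lfloor m/2\rfloor+1$ items. So its welfare is at least $\opt/2$.
\end{proof}

\section{Conclusion and open problems}

With private capacities, admissible mechanisms cannot guarantee a constant fraction of the welfare. For identical items we have determined the best ratio up to a factor of $O((\log\log N)^2)$. Several questions are not settled here.
\begin{enumerate}
\item Our upper bounds are for identical items. For distinct items:
\begin{enumerate}
\item Does a deterministic admissible mechanism achieve a polylogarithmic ratio?
\item Is a constant ratio possible with public capacities?
\end{enumerate}
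\item The weights in the proof of Theorem~\ref{thm:main} depend on the lottery and may be very large. What is the best ratio when the weights lie in a known range of polynomial size?
\item Does the lower bound survive if positive transfers are allowed, or if truthfulness is required only in expectation?
\end{enumerate}

\end{document}
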